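\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Analysis of the Sigmoid Contrastive Loss by a Single Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sigmoid loss of SigLIP is a standard objective for contrastive learning.
Lee, Chang and Sohn showed that its minimum, like that of other convex pairwise
losses, is attained in a one-parameter family, the double-constant embedding
model (CCEM). They also found the temperatures at which the optimum is a regular
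simplex or an antipodal configuration. In this paper, we give a simpler proof of
both results. First, we observe that the two views in the CCEM are images of each
other under one fixed Householder reflection of the index space. Second, we obtain
the optimality of the CCEM by expanding one square, the squared distance between
one view and the reflection of the other. The same reflection shows that the
minimizer of the sigmoid loss is unique up to an orthogonal map. Third, we read
off the dependence on the temperature from the first derivative of a convex
function of one variable.
\end{abstract}

\section{Introduction}

Contrastive learning represents two views of each of $N$ objects by unit vectors.
It rewards a large inner product between views of the same object (a positive
pair) and a small one between views of different objects (a negative pair). CLIP
\citep{radford2021} does this with the softmax-based InfoNCE loss. SigLIP
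\citep{zhai2023} charges each pair separately with a sigmoid loss.

\citet{lee2024} determined the optimum of the sigmoid loss in dimension at least
$N$. Their Theorem~1 reduces the minimization of a convex pairwise loss to the
double-constant embedding model (CCEM), a curve of embeddings that joins the
regular simplex to the antipodal configuration. Their Theorem~2 locates the
optimum on this curve as a function of the temperature.

The reduction depends on a sharp inequality between the mean similarities of
positive and negative pairs. The existing proof derives it from two successive
estimates on centroids, each with its own equality condition, and passes it
through a family of constrained minimization problems. The temperature analysis
then uses a second derivative, the derivative of an auxiliary function, implicit
differentiation, and a separate argument for $N=3$.

\paragraph{Our Contributions}
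We prove both theorems from first principles without these steps.
\begin{itemize}
\item We observe that every member of the CCEM satisfies the linear equation
$U=VH$, where the reflection $H$ does not depend on the member. The sharp
inequality is then just $\|U-VH\|^2\ge0$, and the CCEM visibly attains it.
\item We use the same equation to recover all inner products within a view from
those between views. Hence \emph{every} minimizer of the sigmoid loss is a member
of the CCEM up to an orthogonal map. The original argument shows that some
minimizer is.
\item We parameterize the CCEM by the similarity of its positive pairs. The loss
is convex in this variable, and one derivative gives both temperature thresholds
and the monotonicity, for all $N\ge3$ at once.
\end{itemize}
Two details of the original statements need correction: uniqueness can fail
without strict convexity, and the threshold inequalities are not strict. See
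Remarks~\ref{rem:unique} and~\ref{rem:boundary}.

\section{Related Works}

\paragraph{Analysis on the Sigmoid Loss}
The CCEM, the two theorems, the inequality in Lemma~\ref{lem:reflection}, and the
use of Jensen's inequality to pass to mean similarities are all in
\citet{lee2024}. \citet{lee2025} allow random augmentations and give a threshold
for optimality of the simplex that covers a general bias. Their comparison of mean
similarities retains the two equality conditions of the earlier proof: $u-v$ has
zero variance, and $u+v$ has zero mean. Our equation $U=VH$ replaces this pair of
conditions. \citet{bangachev2025} build on the CCEM to study the different problem
in which the temperature and bias are trained.

\paragraph{Analysis on the InfoNCE Loss}
In high dimension the optimum of the InfoNCE loss is a regular simplex
\citep{lu2022}. \citet{cho2024} and \citet{koromilas2024} prove results of this
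kind by combining Jensen's inequality with the spectral norm of
$NI-\one\one^\top$, where $\one$ is the all-ones vector. Our argument has the same
outline. Their bound, however, is tight only at the simplex end of the CCEM,
whereas the bound given by $I-\frac2N\one\one^\top$ is tight along the whole curve.

\paragraph{Analysis on Margins of Embeddings}
Bounding a weighted sum of inner products by the spectral norm of the weights is
a classical method \citep{forster2002}, recently applied to retrieval by
\citet{bangachev2026}. The closest instance is due to \citet{forster2003}, who
showed that the optimal margin for embedding $N$ singletons is $N/(3N-4)$. Their
upper bound is what Lemma~\ref{lem:reflection} gives when positive similarities
are at least $m$ and negative ones are at most $-m$, and to our recollection their
weight matrix is a multiple of $H$. We claim neither the method nor the matrix.
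What we add is the observation that this reflection exchanges the two views of the
CCEM, and the short proofs that follow from it.

\section{Problem Setup}

We fix the notation and then outline the argument.

\subsection{Backgrounds}

Throughout, $d\ge N\ge2$. An \emph{embedding} is a pair of $d\times N$ matrices
$U=[u_1,\dots,u_N]$ and $V=[v_1,\dots,v_N]$ with unit columns. It is
\emph{congruent} to $(QU,QV)$ for every orthogonal $d\times d$ matrix $Q$. Its
mean positive and mean negative similarities are
\[
p=\frac1N\sum_i u_i^\top v_i,
\qquad
q=\frac1{N(N-1)}\sum_{i\ne j}u_i^\top v_j,
\]
where $\sum_{i\ne j}$ runs over ordered pairs. We write $\|\cdot\|$ for the
Euclidean norm of a vector and the Frobenius norm of a matrix.

Given $l_+,l_-:[-1,1]\to\R$, we study the pairwise loss
\begin{equation}\label{eq:loss}
\Ls(U,V)=\frac1N\sum_i l_+(u_i^\top v_i)+\frac1N\sum_{i\ne j}l_-(u_i^\top v_j).
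\end{equation}
Congruent embeddings have equal loss. If $l_+$ and $l_-$ are continuous, a
minimizer exists by compactness. The \emph{sigmoid loss} $\Ls^{\mathrm{sig}}$ with
temperature $t>0$ and bias $b\in\R$ is the case
\[
l_+(x)=\log(1+e^{b-tx}),\qquad l_-(x)=\log(1+e^{tx-b}).
\]

\begin{definition}
Unit vectors $w_1,\dots,w_N$ form a \emph{simplex equiangular tight frame (ETF)}
if $w_i^\top w_j=-1/(N-1)$ whenever $i\ne j$. An embedding is \emph{antipodal} if
$u_i=-v_j$ for all $i,j$.
\end{definition}

The vertices of a regular simplex inscribed in the unit sphere of $\R^{N-1}$ form
a simplex ETF. Any simplex ETF sums to zero, since $\|\sum_iw_i\|^2=N-N=0$.

\subsection{Skeleton of This Paper}

In Sec.~\ref{sec:ccem} we introduce the reflection and reduce the minimization of
Eq.~\ref{eq:loss} to that of a convex function $F(p)$ on $[-1,1]$. In
Sec.~\ref{sec:sigmoid} we locate the minimum of $F$ for the sigmoid loss. The only
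outside facts we use are elementary properties of convex functions and the fact
that two lists of vectors in $\R^d$ with equal Gram matrices differ by an
orthogonal map.

\section{Double-Constant Embedding Model and Its Reflection}\label{sec:ccem}

We begin with the model, including its limiting member $\delta=\infty$.

\begin{definition}[CCEM; \citealp{lee2024}]
Fix a simplex ETF $w_1,\dots,w_N$ in $\R^{d-1}$. For $\delta\in[0,\infty]$, the
embedding $(U_\delta,V_\delta)$ has columns
\[
u_i^\delta=\frac{(w_i,\ \delta)}{\sqrt{1+\delta^2}},
\qquad
v_i^\delta=\frac{(w_i,\ -\delta)}{\sqrt{1+\delta^2}},
\]
which are read as $(0,1)$ and $(0,-1)$ when $\delta=\infty$.
\end{definition}

\subsection{Properties and Examples of the Reflection}

Let
\[
H=I-\frac2N\one\one^\top\in\R^{N\times N}
\]
be the reflection in the hyperplane orthogonal to $\one$, so that $H^\top=H$ and
$H^2=I$. The $i$th column of $VH$ is $v_i-2\bar v$, where
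$\bar v=\frac1N\sum_jv_j$.

\begin{proposition}\label{prop:ccem}
Every member of the CCEM satisfies $U_\delta=V_\delta H$. Its negative pairs all
have the same similarity, and its positive pairs all have similarity
$(1-\delta^2)/(1+\delta^2)$, which is a decreasing bijection from $[0,\infty]$
onto $[-1,1]$.
\end{proposition}

\begin{proof}
Since $\sum_iw_i=0$, subtracting twice the mean from $v_i^\delta$ changes the sign
of its last coordinate and nothing else. The result is $u_i^\delta$. The other
claims are immediate from the definition.
\end{proof}

\begin{example}
At $\delta=0$ the mean is zero, so $H$ fixes $V_0$ and the two views are the same
simplex ETF. At $\delta=\infty$ each column equals the mean, so $H$ negates
$V_\infty$ and the embedding is antipodal.
\end{example}

\subsection{Optimal Embeddings are in the CCEM}

The following is Theorem~1 of \citet{lee2024}, with its uniqueness assertion made
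precise.

\begin{theorem}\label{thm:ccem}
Let $l_+$ be convex, and let $l_-$ be convex and nondecreasing. Given an embedding
$(U,V)$, let $\delta\in[0,\infty]$ be the unique parameter for which
$(U_\delta,V_\delta)$ has the same mean positive similarity.
\begin{enumerate}
\item[(a)] We have $\Ls(U,V)\ge\Ls(U_\delta,V_\delta)$. In particular, if $(U,V)$
is a minimizer, so is $(U_\delta,V_\delta)$.
\item[(b)] If $l_-$ is strictly convex, equality holds only when $(U,V)$ is
congruent to $(U_\delta,V_\delta)$.
\item[(c)] If $l_+$ is strictly convex, or if $l_-$ is strictly convex and
$N\ge3$, then at most one member of the CCEM is a minimizer.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sigmoid}
For every $t>0$ and $b\in\R$ there is a unique $\delta^\star\in[0,\infty]$ such
that the minimizers of $\Ls^{\mathrm{sig}}$ are exactly the embeddings congruent
to $(U_{\delta^\star},V_{\delta^\star})$.
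\end{corollary}

\begin{proof}
Both $l_+$ and $l_-$ are continuous and strictly convex, and $l_-$ is increasing.
So a minimizer exists, and all parts of Theorem~\ref{thm:ccem} apply.
\end{proof}

The geometry needed for Theorem~\ref{thm:ccem} is contained in one lemma.

\begin{lemma}\label{lem:reflection}
Every embedding satisfies
\[
q\ \ge\ q_0(p):=\frac{(N-2)p-N}{2(N-1)},
\]
with equality if and only if $U=VH$.
\end{lemma}

\begin{proof}
As $H$ is orthogonal, $\|VH\|^2=\|U\|^2=N$. Therefore
\[
0\ \le\ \tfrac12\|U-VH\|^2
\ =\ N-\sum_{i,j}H_{ij}\,u_i^\top v_j
\ =\ N-(N-2)p+2(N-1)q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccem}]
(a) Jensen's inequality, followed by Lemma~\ref{lem:reflection} and the
monotonicity of $l_-$, gives
\begin{equation}\label{eq:chain}
\Ls(U,V)\ \ge\ l_+(p)+(N-1)\,l_-(q)\ \ge\ l_+(p)+(N-1)\,l_-(q_0(p))\ =:\ F(p).
\end{equation}
By Proposition~\ref{prop:ccem}, both steps are equalities for
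$(U_\delta,V_\delta)$. Thus $F(p)=\Ls(U_\delta,V_\delta)$.

(b) A strictly convex nondecreasing function is strictly increasing. So equality
in Eq.~\ref{eq:chain} forces $u_i^\top v_j=q=q_0(p)$ for all $i\ne j$, and hence
$U=VH$. Then $u_i-v_i=-2\bar v$ does not depend on $i$, so the numbers
$u_i^\top v_i=1-\frac12\|u_i-v_i\|^2$ all equal $p$. Thus $M=U^\top V$ equals
$U_\delta^\top V_\delta$. From $U=VH$ and $V=UH$ we get
\[
U^\top U=MH,\qquad V^\top V=HM,
\]
and the same formulas hold for $(U_\delta,V_\delta)$. The two lists of $2N$
vectors therefore have the same Gram matrix, and are congruent.

(c) The map $q_0$ is affine, and is nonconstant when $N\ge3$. Under either
hypothesis $F$ is therefore strictly convex, and has at most one minimizer.
\end{proof}

\begin{remark}\label{rem:unique}
\citet{lee2024} state uniqueness without assuming strict convexity. Their proof
establishes optimality of the CCEM, which part~(a) gives for all the losses they
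allow. Uniqueness can fail for such losses, even up to congruence. Take $N=4$,
$l_+(x)=-x$ and $l_-(x)=x$. The identity in the proof of
Lemma~\ref{lem:reflection} gives
\[
\Ls(U,V)=3q-p=\tfrac14\|U-VH\|^2-2 .
\]
Every member of the CCEM is then a minimizer. So is $U=V=[z,z,-z,-z]$ for a unit
vector $z$. This embedding is congruent to no member, because its negative pairs
have unequal similarities.
\end{remark}

\section{Embedding Learned by Sigmoid Loss}\label{sec:sigmoid}

It remains to locate the parameter $\delta^\star$ of Corollary~\ref{cor:sigmoid}.
The answer is Theorem~2 of \citet{lee2024}.

\begin{theorem}\label{thm:temperature}
Let $N\ge3$ and $b=t>0$. Then
\[
\delta^\star=0\iff e^{tN/(N-1)}\ge N-3,
\qquad
\delta^\star=\infty\iff e^{2t}\le\frac{N-2}{2}.
\]
Moreover, $\delta^\star$ is nonincreasing in $t$, and is strictly decreasing on
the range of $t$ where $0<\delta^\star<\infty$.
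\end{theorem}

\begin{proof}
We minimize the strictly convex function $F$ of Eq.~\ref{eq:chain}, which is now
\[
F(p)=\log\bigl(1+e^{t(1-p)}\bigr)+(N-1)\log\bigl(1+e^{-t(1-q_0(p))}\bigr),
\qquad -1\le p\le1 .
\]
Its rescaled derivative
\[
G_t(p):=\frac2tF'(p)=\frac{N-2}{1+e^{t(1-q_0(p))}}-\frac{2}{1+e^{-t(1-p)}}
\]
is strictly increasing in $p$. So the minimum is at $p=1$, that is,
$\delta^\star=0$, exactly when $G_t(1)\le0$. It is at $p=-1$, that is,
$\delta^\star=\infty$, exactly when $G_t(-1)\ge0$. Since $q_0(1)=-1/(N-1)$ and
$q_0(-1)=-1$,
\[
G_t(1)=\frac{N-2}{1+e^{tN/(N-1)}}-1,
\qquad
G_t(-1)=\frac{N-2-2e^{2t}}{1+e^{2t}},
\]
and both equivalences follow.

As $t$ grows, the first fraction in $G_t(p)$ strictly decreases because
$q_0(p)<1$, and the second does not decrease because $p\le1$. Hence $G_t(p)$ is
strictly decreasing in $t$. Let $p_1,p_2$ be the minimizers at temperatures
$t_1<t_2$. If $p_1=-1$ or $p_2=1$, then $p_1\le p_2$. Otherwise optimality gives
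\[
G_{t_2}(p_1)<G_{t_1}(p_1)\le0\le G_{t_2}(p_2),
\]
so $p_1<p_2$. Since $\delta$ is strictly decreasing in $p$, this proves the last
assertion.
\end{proof}

\begin{remark}\label{rem:boundary}
For $N=3$ the optimum is thus a simplex ETF at every temperature. For $N\ge4$ it
is a simplex ETF exactly when $t\ge\frac{N-1}{N}\log(N-3)$, and antipodal exactly
when $t\le\frac12\log\frac{N-2}{2}$. \citet{lee2024} write both conditions with
strict inequalities, and their proof treats only the three open ranges of $t$.
Theorem~\ref{thm:temperature} agrees with their statement on those ranges, and
corrects it at the two threshold values, which are positive when $N\ge5$.
\end{remark}

\section{Conclusion}

One reflection exchanges the two views of every member of the CCEM. Expanding
$\|U-VH\|^2$ shows that the model has the least mean negative similarity for each
mean positive similarity, and Jensen's inequality turns this into optimality for
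convex pairwise losses. For the sigmoid loss, the equation $U=VH$ also determines
the minimizer up to congruence, and the signs of one derivative at $p=\pm1$ give
the two temperature thresholds.

\end{document}
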